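# SHARP LOWER BOUNDS ON THE LOCAL RATE OF FIXED-STEP HEAVY BALL HARD THRESHOLDING FOR LOW-RANK MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast Heavy Ball iterative hard thresholding with fixed step sizes can converge near the solution when the matrix, the observed entries and the step sizes are all chosen favorably. Let $\pi$ be the fraction of observed entries of an $m\times n$ rank-$r$ matrix, $m\ge n$, weighted by leverage scores. If $9r/n\le\pi\le1-9r/n$, we prove that the extreme eigenvalues of the sampling operator on the tangent space lie at least $\sqrt{\pi(1-\pi)r/(n-r)}$ below and above $\pi$. No incoherence or randomness is assumed. Block designs attain both bounds, and the resulting bound on the rate, exactly in every rank.

For square matrices with equal leverage scores, $r/n\to0$ and $\pi=(r/n)^{\delta+o(1)}$, the best rate is asymptotically $\frac12\sqrt{r/(\pi n)}$ for $0<\delta<1/2$, and $\sqrt2$ times larger for $1/2<\delta\le3/4$. For $2/3<\delta\le3/4$, no fixed rank reaches this optimum, but matrices of growing rank built from an elliptic quadric do. For $3/4<\delta<1$, a factor $\sqrt2$ remains open.

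***Index Terms*—** Low-rank matrix completion, Heavy Ball method, Lower bounds, Block designs.

## 1. INTRODUCTION

This paper concerns the speed at which a rank-$r$ matrix $M$ can be recovered from its entries on a set $\mathcal S$. Iterative hard thresholding (IHT) [2] alternates a gradient step with a rank-$r$ projection. Its local rate was expressed as an eigenvalue depending on $M$ and $\mathcal S$ in [3]. Vu and Raich [1] added Heavy Ball (HB) momentum and proposed estimating that eigenvalue by an edge of Wachter's law [4].

Later work gave exact rates for IHT with general step sizes and for its Nesterov variants [5, 6], and developed the random matrix prediction [7]. These results evaluate the rate of a given or a random instance, but do not say how small it can be. Lower bounds such as [8, 9] concern the number of samples needed for recovery. Work on deterministic patterns such as [10] gives sufficient conditions for recovery. We know of no sharp lower bound on the rate that covers all matrices and patterns.

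For the all-ones matrix and a regular pattern, the question belongs to spectral graph theory. There the trace argument behind Welch's bound [11] applies, block designs are optimal (compare [12]), and counting closed walks gives stronger bounds for sparse graphs [13, 14]. Neither restriction is harmless. Irregular graphs can have better Laplacian condition numbers than the bound for regular graphs allows [15]. Hansen [16] raised the possibility that matrix weights, which arise here once $r>1$, improve expansion. The Welch bound with erasures [17] controls moments averaged over random patterns, rather than eigenvalues for each pattern.

In this work, we prove a bound on each extreme eigenvalue for every matrix and every pattern. It is attained in every rank when at least $9r$ entries per row are observed and at least $9r$ are missing. We then study sparse sampling of square matrices with equal leverage scores. The optimal constant jumps at sampling ratio $(r/n)^{1/2}$, and we determine it down to $(r/n)^{3/4}$. Between $(r/n)^{3/4}$ and $(r/n)^{2/3}$, the fastest instances must have unbounded rank. All statements about rates concern fixed step sizes. Proofs are in the Appendix.

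## 2. NOTATIONS

Let $m\ge n>r$, and let $M=U\Sigma V^T$ be a compact SVD. The rows of $U$ and $V$, written as column vectors, are $u_i,v_j\in\mathbb R^r$. Their normalizations are $\hat u_i,\hat v_j$. The pattern $\mathcal S$ has cardinality $s$ and indicator matrix $S$, and $X_{\mathcal S}$ is $X$ with its unobserved entries set to zero. We write $J$ for an all-ones matrix, $\|\cdot\|$ for the operator norm, and $\mathcal P_r$ for the best rank-$r$ approximation.

The tangent space at $M$ is $T=\{AV^T+UB^T\}$, with orthogonal projection $\mathcal P_T$. Define
$$K:T\to T,\qquad K(X)=\mathcal P_T(X_{\mathcal S}),\qquad \mu=\lambda_{\min}(K),\qquad \Lambda=\lambda_{\max}(K).$$
The *weighted sampling ratio*, assumed positive, is
$$\pi=\frac1{r^2}\sum_{(i,j)\in\mathcal S}|u_i|^2|v_j|^2 .$$
We call $M$ *flat* if $|u_i|^2=r/m$ and $|v_j|^2=r/n$ for all $i,j$. For flat $M$, $\pi=s/(mn)$. For any $M$ and a uniformly random pattern of size $s$, the mean of $\pi$ is $s/(mn)$. Finally, put
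$$\Delta=\sqrt{\frac{r}{n-r}\,\pi(1-\pi)},\qquad R(x)=\frac{x}{1+\sqrt{1-x^2}} .$$
The function $R$ is increasing on $[0,1]$, with $R(x)\ge x/2$ and $R(x)\sim x/2$ as $x\to0$.

## 3. BACKGROUND

The HB-IHT iteration of [1], with fixed step sizes $\alpha,\beta$, starts from $X^{(0)}=X^{(1)}$ and sets
$$X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha[X^{(k)}-M]_{\mathcal S}\big)+\beta\big(X^{(k)}-X^{(k-1)}\big).$$
Its local analysis rests on the expansion [1, Theorem 1], [3]
$$\mathcal P_r(M+E)=M+\mathcal P_T(E)+O(\|E\|_F^2).\tag{1}$$

Call $\rho\in(0,1)$ *achievable* if there are $\alpha,\beta,c_0$ and a neighborhood of $M$ such that
$$\|X^{(k)}-M\|_F\le c_0\rho^k\|X^{(0)}-M\|_F$$
for all $k$ and all starting points in that neighborhood. Let $\rho^\star$ be the infimum of the achievable rates, or $1$ if there are none. The following is Polyak's calculation [18], carried out on the tangent space as in [5, 6]. We include a proof but claim no novelty for it.

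**Proposition 1.** *For every instance,*
$$\rho^\star=\frac{\sqrt\Lambda-\sqrt\mu}{\sqrt\Lambda+\sqrt\mu}=R\Big(\frac{\Lambda-\mu}{\Lambda+\mu}\Big).$$

The analysis in [1] uses the compression $H$ of $I-\mathcal P_T$ to the unobserved entries. Its smallest eigenvalue is our $\mu$. Its largest eigenvalue $L$ equals $1$ whenever $mn-s>\dim T$, and can exceed $\Lambda$. The optimality assertion of [1, Theorem 4] therefore needs $\Lambda$ in place of $L$. Our lower bounds allow for this better tuning.

With $\xi=r(m+n-r)/(mn)<\pi$, the Wachter edges are $(\sqrt{\pi(1-\xi)}\pm\sqrt{\xi(1-\pi)})^2$. Substituting them for $\Lambda$ and $\mu$ gives the benchmark
$$\rho_W=\sqrt{\frac{\xi(1-\pi)}{\pi(1-\xi)}} .$$
We use $\rho_W$ only for comparison.

## 4. MAIN RESULTS

### 4.1. A bound for every matrix and every pattern

If $T$ were an arbitrary subspace, $K$ could equal $\pi I$. The Kronecker structure of the tangent space rules this out.

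**Theorem 1.** *For every $M$ and $\mathcal S$,*
$$\mu\le\pi-\min\{\Delta,\ \pi/3\},\qquad \Lambda\ge\pi+\min\{\Delta,\ (1-\pi)/3\}.$$
*In particular, suppose that $\Delta\le\frac13\min\{\pi,1-\pi\}$, which holds if $9r/n\le\pi\le1-9r/n$. Then*
$$\mu\le\pi-\Delta,\qquad\Lambda\ge\pi+\Delta,\qquad\rho^\star\ge R(\Delta/\pi).\tag{2}$$

Each edge is bounded separately, so one cannot be pushed past its limit by sacrificing the other. The first inequality also limits the rates in [1], which are functions of $\mu$ when $L=1$. The main difficulty is that individual rows and columns may sample $\mathbb R^r$ unevenly. We normalize them, and then use a rational inequality (Lemma 2) to show that unevenness gains nothing.

A *2-design* is an $m_0\times n_0$ zero-one matrix with $k$ ones in each row, equal column sums, and the same inner product between any two distinct columns. For $2\le k<n_0$, Fisher's inequality gives $m_0\ge n_0$.

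**Theorem 2.** *Let $S_0$ be a 2-design with $9\le k\le n_0-9$, and let $r\ge1$. The instance $M=I_r\otimes J_{m_0\times n_0}$, $S=J_{r\times r}\otimes S_0$ is flat, has $\pi=k/n_0$, and satisfies all three inequalities in (2) with equality.*

The $k$-subsets of an $n_0$-set form a 2-design. Thus (2) is attained, for a suitable $m$, whenever $r$ divides $n$ and $\pi n/r$ is an integer between $9$ and $n/r-9$. Symmetric designs, such as Hadamard designs, give square examples. For square instances with $r/n\to0$ and $\pi$ fixed, the bound in (2) is asymptotic to $\rho_W/(2\sqrt2)$.

### 4.2. Sparse sampling

When $\pi\ll\sqrt{r/n}$, a second obstruction appears.

**Theorem 3.** *Let $w=(\Lambda-\mu)/2$ and $\eta=\max_{i,j}|u_i|^2|v_j|^2$. For every $M$ and $\mathcal S$,*
$$w^2\ge\pi r\Big(\frac1m+\frac1n\Big)-\eta-\frac{\Lambda^4}{\pi}.\tag{3}$$
*Consequently, along any sequence with $\pi n/r\to\infty$, $\pi^2n/r\to0$ and $\eta=o(\pi r/n)$,*
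$$\rho^\star\ge\Big(\frac12-o(1)\Big)\sqrt{\frac{r(m+n)}{\pi mn}} .$$
*For flat matrices, the condition on $\eta$ is automatic.*

This bound is asymptotic to $\rho_W/2$. At still lower sampling ratios, bounded rank pays a further price.

**Theorem 4.** *Fix $r$. Along any sequence of flat $n\times n$ instances with $\pi n\to\infty$ and $\pi^3n^2\to0$,*
$$\rho^\star\ge\Big(\tfrac12\,(4+r^{-2})^{1/4}-o(1)\Big)\sqrt{\frac r{\pi n}} .$$

The next theorem supplies instances that match Theorems 1 and 3 asymptotically.

**Theorem 5.** *Let $q,h\ge2$ be powers of two. In each of the following cases there is a flat square instance with $r/n=1/(qh)$, $\pi=1/h$ and $\|K-\pi I\|\le\pi\sqrt{\tau/q}$:*

- *(a) $h\le q$, $\tau=1$, and $r$ is arbitrary;*
- *(b) $h\le q^2$, $\tau=2$, and $r$ is arbitrary;*
- *(c) $h\le q^3$, $\tau=2$, and $r$ is any multiple of $q^2$.*

Cases (a) and (b) use quotients of known graphs, namely affine incidence graphs and Wenger graphs [19]. Case (c) is the new construction. Its left singular vectors form a harmonic frame (see [20]) whose frequencies lie on an elliptic quadric. The classical fact that such a quadric has no three collinear points [21] becomes the spectral bound.

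### 4.3. The optimal constant

For $0<\delta<1$, a *$\delta$-sequence* is a sequence of flat square instances with $r/n\to0$ and $\pi=(r/n)^{\delta+o(1)}$. Let $\gamma(\delta)$ be the infimum of $\liminf\rho^\star\sqrt{\pi n/r}$ over all $\delta$-sequences.

**Corollary 1.** *The constant $\gamma(\delta)$ is as shown in Table 1.*

**Table 1.** The optimal constant for flat square instances. In this normalization, $\rho_W$ corresponds to $\sqrt2$.

| Range | $\gamma(\delta)$ | Ranks that attain it |
|---|---|---|
| $0<\delta<1/2$ | $1/2$ | every fixed rank |
| $1/2<\delta\le2/3$ | $1/\sqrt2$ | every fixed rank |
| $2/3<\delta\le3/4$ | $1/\sqrt2$ | growing rank, and no fixed rank |
| $3/4<\delta<1$ | between $1/\sqrt2$ and $1$ | not determined |

## 5. NUMERICAL EVALUATION

The numbers below are evaluations of the formulas, not simulations.

The experiment in [1] has $m=50$, $n=40$, $r=3$, and half of the entries observed. Its heuristic gives $\hat\mu\approx0.163$ and a rate of about $0.425$, while $\rho_W\approx0.387$. By Theorem 1, every instance of this size with $\pi=1/2$ has $\mu<0.358$ and $\rho^\star>0.145$.

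For an extremal example, take the symmetric design with $n_0=31$ and $k=16$, in any rank. Its extreme eigenvalues are $(16\pm\sqrt8)/31$, so $\rho^\star\approx0.089$. No instance with the same $r/n$ and $\pi$ is faster. On this instance, the tuning of [1, Theorem 4] gives $0.211$, and $\rho_W\approx0.252$.

## 6. CONCLUSION AND FUTURE WORK

We bounded the local rate of fixed-step HB-IHT over all instances with $9r/n\le\pi\le1-9r/n$, and showed that block designs attain the bound. For flat square instances, we found the optimal constant for $0<\delta\le3/4$, $\delta\ne1/2$. We did not determine the transition at $\delta=1/2$ or the constant for $\delta>3/4$. The eigenvalue bounds hold independently of any algorithm, but the rate bounds do not cover step sizes that vary with the iteration.

## APPENDIX: PROOFS

### A. Preliminaries

Define
$$G_i=\sum_jS_{ij}v_jv_j^T,\qquad F_j=\sum_iS_{ij}u_iu_i^T .$$
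For real $t$, let $C_t$ be the $mr\times nr$ matrix with blocks $(S_{ij}-t)v_ju_i^T$. Let $X=AV^T+UB^T$, where $A$ and $B$ have rows $a_i$ and $b_j$, stacked into vectors $a$ and $b$. Expanding $\sum_{i,j}(S_{ij}-t)X_{ij}^2$ gives
$$\langle X,(K-tI)X\rangle=\sum_ia_i^T(G_i-tI)a_i+\sum_jb_j^T(F_j-tI)b_j+2a^TC_tb .\tag{4}$$
Taking a single nonzero $a_i$ or $b_j$ shows that the eigenvalues of every $G_i$ and $F_j$ lie in $[\mu,\Lambda]$. Moreover,
$$r^2\pi=\sum_i|u_i|^2\operatorname{tr}G_i=\sum_j|v_j|^2\operatorname{tr}F_j,\qquad\sum_i|u_i|^2=\sum_j|v_j|^2=r .\tag{5}$$
Hence $\mu\le\pi\le\Lambda$.

**Lemma 1.** *If $G_i=F_j=\pi I$ for all $i,j$, then $\|K-\pi I\|\le\|C_\pi\|$. The same bound holds for the instance $(I_k\otimes M,\ J_{k\times k}\otimes S)$ of rank $kr$. This instance has the same $\pi$ and is flat if $M$ is.*

*Proof.* Every $X\in T$ has a representation with $V^TB=0$, and then $\|X\|_F^2=|a|^2+|b|^2$. Apply (4) with $t=\pi$.

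The enlarged instance has singular vectors $I_k\otimes U$ and $I_k\otimes V$. Its row and column matrices are $I_k\otimes G_i$ and $I_k\otimes F_j$. After permuting coordinates, its matrix $C_\pi$ is a direct sum of $k^2$ copies of the original one. ∎

### B. Proof of Proposition 1

Let $\rho$ be achievable, and let $KE=\lambda E$ with $E\ne0$. Start at $M+\epsilon E$. By (1), for each fixed $k$ we have $X^{(k)}-M=\epsilon p_kE+O(\epsilon^2)$, where
$$p_0=p_1=1,\qquad p_{k+1}=(1+\beta-\alpha\lambda)p_k-\beta p_{k-1}.$$
Letting $\epsilon\to0$ gives $|p_k|\le c_0\rho^k$.

Let $z_1,z_2$ be the roots of $P(z)=z^2-(1+\beta-\alpha\lambda)z+\beta$. Neither is $1$, since otherwise $\alpha\lambda=0$ and $p_k\equiv1$. The identity $p_{k+1}-z_2p_k=(1-z_2)z_1^k$ then gives $|z_1|\le\rho$, and likewise $|z_2|\le\rho$. Thus $\beta\le\rho^2$ and $P(\pm\rho)\ge0$, which yield
$$(1-\rho)^2\le(1-\rho)(1-\beta/\rho)\le\alpha\lambda\le(1+\rho)(1+\beta/\rho)\le(1+\rho)^2 .$$
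Taking $\lambda=\mu$ and $\lambda=\Lambda$ gives $\mu>0$ and $\rho\ge\rho_0:=(\sqrt\Lambda-\sqrt\mu)/(\sqrt\Lambda+\sqrt\mu)$.

Conversely, let $\mu>0$, $\alpha=4/(\sqrt\Lambda+\sqrt\mu)^2$ and $\beta=\rho_0^2$. The linearized iteration is block triangular with respect to $T\oplus T^\perp$. Its characteristic polynomials are $P$, with $\lambda\in[\mu,\Lambda]$, on $T$, and $z^2-\beta z+\beta$ on $T^\perp$. All their roots have modulus $\rho_0$. For any $\rho\in(\rho_0,1)$, choose a norm in which the linearized map has norm less than $\rho$. Near $M$, this margin absorbs the remainder in (1). ∎

### C. Proof of Theorem 1

**Lemma 2.** *Let $0\le c\le1/2$ and $\phi(x)=(1+c)\dfrac{x-1}{x+c}$. Then $\phi$ is concave on $(0,\infty)$, and*
$$xy\ge1+\phi(x)+\phi(y)\qquad\text{for all }x,y>0 .$$

*Proof.* Concavity follows from $\phi(x)=(1+c)-(1+c)^2/(x+c)$. Put $p=xy$. Multiplying $xy-1-\phi(x)-\phi(y)$ by $(x+c)(y+c)$ gives
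$$(p-1)(p+c^2)-2(1+c)(p-c)+(x+y)(cp+1-c-c^2).$$
The coefficient of $x+y$ is positive. For fixed $p$, the expression is therefore smallest when $x=y$. In that case
$$x^2-1-2\phi(x)=\frac{(x-1)^2(x+2+c)}{x+c}\ge0 .\qquad∎$$

Suppose that $\mu>\pi-\min\{\Delta,\pi/3\}$. Choose $t$ strictly between these two numbers, and put $d=\pi-t$. Then
$$0<t<1,\qquad0<d<\Delta,\qquad d<t/2 .$$
We show that $d\ge\Delta$, which is a contradiction.

*Step 1: normalization.* Since $t<\mu$, the matrices $\tilde G_i=(G_i-tI)/d$ and $\tilde F_j=(F_j-tI)/d$ are positive definite. The form (4) is nonnegative for all $a,b$, so
$$\big\|\operatorname{diag}(\tilde G_i)^{-1/2}\,C_t\,\operatorname{diag}(\tilde F_j)^{-1/2}\big\|\le d .$$
This matrix has $nr$ columns, so its squared Frobenius norm is at most $nrd^2$. Omitting pairs with $u_i=0$ or $v_j=0$, set
$$\omega_{ij}=\frac{(S_{ij}-t)^2|u_i|^2|v_j|^2}{r^2},\qquad x_{ij}=\hat v_j^T\tilde G_i^{-1}\hat v_j,\qquad y_{ij}=\hat u_i^T\tilde F_j^{-1}\hat u_i .$$
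The Frobenius bound and the definition of $\pi$ give
$$\sum_{i,j}\omega_{ij}x_{ij}y_{ij}\le\frac nr\,d^2,\qquad\sum_{i,j}\omega_{ij}=\pi(1-\pi)+d^2 .\tag{6}$$

*Step 2: uneven rows and columns do not help.* Put
$$\kappa=\frac{(1-2t)d}{t(1-t)},\qquad c=\max\{\kappa,0\}.$$
Since $\kappa\le d/t<1/2$, Lemma 2 applies with this $c$. Because $S_{ij}\in\{0,1\}$, we have $(S_{ij}-t)^2=t(1-t)+(1-2t)(S_{ij}-t)$. Therefore
$$\sum_j(S_{ij}-t)^2v_jv_j^T=t(1-t)(I+\kappa\tilde G_i).$$
Jensen's inequality in an eigenbasis of $\tilde G_i$ gives $\phi(x_{ij})\ge\hat v_j^T\phi(\tilde G_i^{-1})\hat v_j$. Hence
$$\sum_{i,j}\omega_{ij}\phi(x_{ij})\ge t(1-t)\sum_i\frac{|u_i|^2}{r^2}\operatorname{tr}\big[(I+\kappa\tilde G_i)\,\phi(\tilde G_i^{-1})\big]
=t(1-t)(1+c)\,\mathbb E\,\frac{(1+\kappa g)(1-g)}{1+cg}.$$
Here $g$ is the random variable that gives mass $|u_i|^2/r^2$ to each of the $r$ eigenvalues of each $\tilde G_i$. By (5), these masses sum to one and $\mathbb Eg=(\pi-t)/d=1$.

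If $\kappa\ge0$, then $c=\kappa$ and the expectation is $\mathbb E(1-g)=0$. If $\kappa<0$, then $c=0$ and it is $-\kappa\operatorname{Var}(g)\ge0$. Thus $\sum\omega_{ij}\phi(x_{ij})\ge0$. Exchanging rows and columns gives $\sum\omega_{ij}\phi(y_{ij})\ge0$.

*Step 3: conclusion.* Lemma 2 and Step 2 give $\sum\omega_{ij}x_{ij}y_{ij}\ge\sum\omega_{ij}$. By (6),
$$\pi(1-\pi)+d^2\le\frac nr\,d^2,$$
which is $d\ge\Delta$. This proves the bound on $\mu$.

Replacing $\mathcal S$ by its complement replaces $K$ by $I-K$ and $\pi$ by $1-\pi$, and leaves $\Delta$ unchanged. This gives the bound on $\Lambda$ when $\pi<1$. For $\pi=1$, that bound is just $\Lambda\ge\pi$.

Finally, $\Delta\le\pi/3$ is equivalent to $9r\le\pi(n+8r)$, and similarly for $1-\pi$. Proposition 1 gives the bound on $\rho^\star$. ∎

### D. Proof of Theorem 2

For $r=1$, the constant row and column sums give $G_i=F_j=\pi$. Also $C_\pi=Z/\sqrt{m_0n_0}$, where $Z=S_0-\pi J$.

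The matrix $Z^TZ$ has constant diagonal, constant off-diagonal entries and zero row sums. It is therefore a multiple of the projection $I-J/n_0$. Its trace is $m_0n_0\pi(1-\pi)$, so
$$\|C_\pi\|^2=\frac{\pi(1-\pi)}{n_0-1}=\Delta^2 .$$
By Lemma 1, the spectrum of $K$ lies in $[\pi-\Delta,\pi+\Delta]$ in every rank. Theorem 1 forces both endpoints to be eigenvalues. ∎

### E. Proof of Theorem 3

The maps $A\mapsto AV^T$ and $B\mapsto UB^T$ are isometries into $T$, and $a^TC_tb=\langle AV^T,(K-tI)(UB^T)\rangle$. Hence $\|C_0\|\le\Lambda$, and $\|C_t\|\le w$ for $t=(\Lambda+\mu)/2$.

The difference $C_0-C_t$ represents the bilinear form $t\langle A^TU,V^TB\rangle$, which has rank at most $r^2$. So at most $r^2$ singular values of $C_0$ exceed $w$. Since $\|C_0\|_F^2=r^2\pi$,
$$\operatorname{tr}(C_0C_0^T)^k\le r^2\pi\,w^{2k-2}+r^2\Lambda^{2k}\qquad(k\ge2).\tag{7}$$

On the other hand,
$$\operatorname{tr}(C_0C_0^T)^2=\sum_{i,i',j,j'}S_{ij}S_{i'j}S_{i'j'}S_{ij'}\,(u_i^Tu_{i'})^2(v_j^Tv_{j'})^2,$$
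and every term is nonnegative. By Cauchy–Schwarz and (5), the terms with $i=i'$ sum to
$$\sum_i|u_i|^4\|G_i\|_F^2\ge\frac1r\sum_i\big(|u_i|^2\operatorname{tr}G_i\big)^2\ge\frac{r^3\pi^2}m .$$
Likewise, the terms with $j=j'$ sum to at least $r^3\pi^2/n$. The terms counted twice sum to $\sum_{\mathcal S}|u_i|^4|v_j|^4\le\eta r^2\pi$. Comparing with (7) for $k=2$ proves (3).

Since $\Lambda+\mu\le2\pi+2w$, Proposition 1 gives
$$\rho^\star\ge\frac w{2(\pi+w)}.\tag{8}$$
Let $w_0^2=\pi r(1/m+1/n)$. Under the asymptotic hypotheses, $w_0=o(\pi)$. If $w\ge w_0$, then (8) gives the claim. Otherwise $\Lambda\le\pi+2w_0=(1+o(1))\pi$, so both $\Lambda^4/\pi$ and $\eta$ are $o(w_0^2)$. Then (3) gives $w\ge(1-o(1))w_0$, and (8) again gives the claim. ∎

### F. Proof of Theorem 4

Put $\theta=r/n$ and $D=\pi/\theta$, so that $D\to\infty$ and $s=nrD$. By (8), we may assume $w\le2\pi/\sqrt D$. Then all eigenvalues of $\hat G_i=G_i/\theta$ and $\hat F_j=F_j/\theta$ are $(1+o(1))D$, uniformly in $i,j$. Taking traces, every row and column contains $(1+o(1))rD$ observed entries.

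Let $Y=\theta^{-3}C_0C_0^TC_0$. A *walk* is a quadruple $(i,j,i',j')$ with $(i,j),(i',j),(i',j')\in\mathcal S$. Give it the nonnegative weight $(\hat u_i^T\hat u_{i'})^2(\hat v_j^T\hat v_{j'})^2$. The $(i,j')$ block of $Y$ satisfies
$$\|Y_{ij'}\|_F\ge\hat v_{j'}^TY_{ij'}\hat u_i=\text{total weight of the walks from $i$ to $j'$}.$$

Call a walk *degenerate* if $i=i'$ or $j=j'$. For each $(i,j')\in\mathcal S$, the degenerate walks from $i$ to $j'$ have total weight
$$\hat v_{j'}^T\hat G_i\hat v_{j'}+\hat u_i^T\hat F_{j'}\hat u_i-1=(2+o(1))D .$$
For each $(i',j)\in\mathcal S$, the nondegenerate walks with this middle entry have total weight
$$(\hat u_{i'}^T\hat F_j\hat u_{i'}-1)(\hat v_j^T\hat G_{i'}\hat v_j-1)=(1+o(1))D^2 .$$
There are at most $(1+o(1))r^2D^2$ of them. By Cauchy–Schwarz, their squared weights sum to at least $(1-o(1))D^2/r^2$.

The square of a sum of nonnegative numbers is at least the sum of their squares. Apply this to each block of $Y$, keeping the degenerate walks together as one term. This gives
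$$\|Y\|_F^2\ge(4+r^{-2}-o(1))\,sD^2 .$$
By (7) with $k=3$,
$$\|Y\|_F^2\le s(w/\theta)^4+(1+o(1))r^2D^6 .$$
Since $r^2D^6/(sD^2)=\pi^3n^2/r^2\to0$, we obtain $w/\pi\ge(4+r^{-2}-o(1))^{1/4}/\sqrt D$. Now apply (8). ∎

### G. Proof of Theorem 5

Let $\nu=1,2,3$ in cases (a), (b), (c), respectively. Let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$, and write $\chi_\zeta(z)=(-1)^{\operatorname{Tr}(\zeta\cdot z)}$ for $\zeta,z\in\mathbb F_q^\nu$. Fix an additive quotient $\Gamma$ of $\mathbb F_q^\nu$ of order $h$.

The construction takes three ingredients, specified below:

- a set $\mathcal X$ of size $qr$;
- a map $\varphi:\mathcal X\to\mathbb F_q^\nu$;
- a $qr\times r$ sign matrix $W$, with rows $W_x$, such that $W^TW=qrI$.

Index the rows of $M$ by $(x,g)\in\mathcal X\times\Gamma$ and its columns by $(l,y,g')\in[r]\times\mathbb F_q\times\Gamma$. Thus $m=n=qrh$. Set $M=UV^T$, where
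$$u_{(x,g)}=\frac{W_x}{\sqrt n},\qquad v_{(l,y,g')}=\frac{e_l}{\sqrt{qh}} .$$
Both factors have orthonormal columns, and $M$ is flat. Observe an entry exactly when
$$g+g'+y\,\varphi(x)=0\quad\text{in }\Gamma .$$
Each row sees one column for every $(l,y)$, and each column sees one row for every $x$. Therefore $\pi=1/h$ and $G_i=F_j=\pi I$.

By character orthogonality,
$$S_{(x,g),(l,y,g')}-\pi=\frac1h\sum_{\zeta\ne0}\chi_\zeta(g)\chi_\zeta(g')\chi_{y\zeta}(\varphi(x)),$$
where the sum runs over those $\zeta\ne0$ for which $\chi_\zeta$ is a character of $\Gamma$. The matrices $h^{-1}[\chi_\zeta(g)\chi_\zeta(g')]_{g,g'}$ are mutually orthogonal projections. Also, $C_\pi$ splits into $r$ identical blocks indexed by $l$. It follows that
$$\|C_\pi\|\le\frac{\pi}{q\sqrt r}\max_{\zeta\ne0}\|N_\zeta\|,\qquad N_\zeta\big(x,(y,o)\big)=W_{xo}\,\chi_{y\zeta}(\varphi(x)),$$
where $o$ indexes the columns of $W$. By Lemma 1, which also supplies the larger ranks, it suffices to prove $\|N_\zeta\|^2\le\tau qr$.

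*Cases (a) and (b).* Take $r=1$, $\mathcal X=\mathbb F_q$, and $W$ the all-ones column. Let $\varphi(x)=x$ in (a) and $\varphi(x)=(x,x^2)$ in (b). The $(x,x')$ entry of $N_\zeta N_\zeta^T$ is $q$ if $\zeta\cdot\varphi(x)=\zeta\cdot\varphi(x')$, and $0$ otherwise. The polynomial $\zeta\cdot\varphi(x)$ is nonconstant and has degree at most $\tau$. Hence $N_\zeta N_\zeta^T/q$ is a direct sum of all-ones blocks of size at most $\tau$.

*Case (c).* Let $Q$ be a binary quadratic form over $\mathbb F_q$ that vanishes only at the origin, such as the norm form of $\mathbb F_{q^2}$. Put
$$\mathcal O=\{(z_1,z_2,Q(z_1,z_2)):z_1,z_2\in\mathbb F_q\}.$$
For $\zeta\ne0$, the condition $z+y\zeta\in\mathcal O$ is a polynomial equation in $y$. It has degree two if $(\zeta_1,\zeta_2)\ne0$, and degree one otherwise. So every line meets $\mathcal O$ in at most two points.

Take $r=q^2$, $\mathcal X=\mathbb F_q^3$, $\varphi(x)=x$, and $W_{xo}=\chi_o(x)$ for $o\in\mathcal O$. Then $W^TW=q^3I$, and the column $(y,o)$ of $N_\zeta$ is the character $\chi_{o+y\zeta}$. Distinct characters are orthogonal. A given character $\chi_z$ occurs once for each $y$ with $z+y\zeta\in\mathcal O$, hence at most twice. Therefore $\|N_\zeta\|^2\le2q^3=2qr$. ∎

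### H. Proof of Corollary 1

Theorem 1 gives $\gamma(\delta)\ge1/2$ for every $\delta\in(0,1)$. Theorem 3 gives $\gamma(\delta)\ge1/\sqrt2$ for $\delta>1/2$. For $\delta>2/3$ and fixed $r$, Theorem 4 gives the constant $\frac12(4+r^{-2})^{1/4}>1/\sqrt2$.

For the upper bounds, take $q=2^k$ and $h=2^{\lfloor k\delta/(1-\delta)\rfloor}$ with $k\to\infty$. Then $1/h=(qh)^{-\delta+o(1)}$, and $h\le q^\nu$ whenever $\delta\le\nu/(\nu+1)$. The instances of Theorem 5 have $\pi n/r=q$. By Proposition 1,
$$\rho^\star\le R\big(\sqrt{\tau/q}\big)=\Big(\frac{\sqrt\tau}2+o(1)\Big)\sqrt{\frac r{\pi n}} .$$
This gives the first three rows of Table 1.

For the last row, iterated 2-lifts of the complete bipartite graph $K_{q,q}$ give a $q$-regular bipartite graph with $qh$ vertices on each side whose nontrivial singular values are at most $2\sqrt{q-1}$ [22, Theorem 5.5 and its proof]. Use this graph as the pattern for $M=J$. Lemma 1 gives $\|K-\pi I\|\le2\pi/\sqrt q$, and so $\gamma(\delta)\le1$. ∎
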